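# Robust Equilibria of Dynamic Games with Asymmetric Information: A Folk Theorem with Hidden States and Strict Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite discounted games with a hidden controlled Markov state, hidden actions and noisy private observations. The agents share a public randomization device but have no communication channel. We call an equilibrium *robust* if it has a finite time-invariant information state, gives strict incentives, and remains an equilibrium for all high discount factors and under small changes of the kernel and the utilities. We assume that the kernel is strictly positive and satisfies identification conditions. We show that robust equilibria then approximate exactly those payoffs that a decentralized team can attain and that give every agent at least his long-run minmax payoff, provided this set has nonempty interior. The minmax is taken over pure punishments that work from every initial state; it equals its mixed counterpart when observations are noisy enough. With large observation alphabets, the conditions hold for almost every kernel if there are at least four agents. With two or three agents and suitably growing alphabets, they hold for all but a vanishing fraction of kernels.

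## I. Introduction

We study stochastic dynamic games in which no agent sees the state of the system or the actions of the others. The joint action drives the state, and each agent receives his own noisy observation of what happened. The agents therefore never learn with certainty who should be rewarded or punished, or what the others believe about it.

Tavafoghi, Ouyang and Teneketzis [1], [2] treat teams and games of this kind by compressing each agent's history to its *sufficient information*. In games the compression loses the equilibria whose rewards and punishments rest on payoff-irrelevant observations. Section VII of [1] argues that little is lost: when the system is dynamic and information is very asymmetric, such schemes should be too sensitive to the parameters of the model to be plausible. This raises a question. *Which outcomes can strategic agents sustain robustly, with a time-invariant information state, and how do they compare with the outcomes of a team?*

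There are three obstacles to an answer. First, good team strategies use feedback from observations that nobody else sees, so obedience cannot be checked directly. Second, an agent's belief about the others' information depends on his whole history. Third, an agent who rewards another on the basis of a private observation must strictly prefer to do so. This requires a second reward, which requires a third, and so on.

In this paper we answer the question for patient agents with public randomization, under the assumptions of Section II and an interiority condition. Strategic agents can robustly sustain every individually rational payoff of a decentralized team. In these games, therefore, robustness does not single out the equilibria based on sufficient information.

### A. Related Literature

The works in [1], [3]–[5] extend Markov perfect equilibrium to games with asymmetric information by conditioning on common beliefs. Such equilibria need not exist, and the authors of [6] ask which strategy-dependent compressions guarantee existence. Our information states store a bounded amount of data and no beliefs.

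Repeated games with private monitoring are the case of a single state. The general folk theorem of Sugaya [7] builds on the belief-free constructions of [8], [9], in which agents are exactly indifferent between rewarding and punishing. The fragility of such indifferences is studied in [10]. Strict equilibria with bounded recall are constructed in [11], [12] when monitoring is almost public or almost perfect. In the other direction, Matsushima [13] shows that conditionally independent signals leave no room for strict intertemporal incentives. With such signals, Cavounidis et al. [14] show that defection is the only equilibrium outcome of the prisoner's dilemma that is insensitive to the discount factor. Our result differs from these in two respects. It has a hidden controlled state, and it gives strict incentives for signals that may be arbitrarily far from public or perfect.

The authors of [15], [16] add public communication and use the correlation of signals to elicit them. Uniformly strict equilibria with communication are studied in [17]. Here every message is a noisy, payoff-relevant action that needs its own incentive.

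Folk theorems with a changing hidden state are known when actions and signals are public [18], and when actions are public and agents can announce their types [19]. We know of no published folk theorem that combines a hidden controlled state, hidden actions and private observations.

We borrow several ideas: the bets of Crémer and McLean [20], the centering of a score on the agent's own report [16], delayed evaluation [21], review strategies [22], blocks in which the others fix an agent's payoff [9], and the tribes function of Ben-Or and Linial [23].

### B. Contribution

Under Assumptions 1–3, we prove that every interior point of the set of long-run *approximate* pure equilibrium payoffs is approximated by *exact*, strict, finite-state, robust equilibria (Theorem 1). Under the additional Assumption 4, we identify this set with the individually rational part of the team payoff set (Theorem 2). The main new device is a phase of fixed length that ends the regress of rewards described above. Its incentive payments are sums of terms that each involve at most $N$ periods, so the next such phase can settle them by sampling.

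### C. Organization

Section II describes the model, and Section III defines robust equilibrium. Section IV constructs the strategies. Section V states the main results, and Section VI discusses them. Section VII shows how common the assumptions are, and Section VIII concludes. All proofs are in the Appendix.

### D. Notation

Superscripts index agents, modulo $N$, and subscripts index time. The superscript $-i$ refers to all agents but $i$, and the superscript $K$ to a set $K$ of agents. We write $\mathbf 1\{\cdot\}$ for an indicator. Distances are in the maximum norm.

## II. Model

*1) System dynamics:* There are agents $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, and finite sets $\mathcal X$, $\mathcal A^i$, $\mathcal Y^i$ of states, actions and observations. Each $\mathcal A^i$ contains two actions called $0$ and $1$. In period $t=1,2,\dots$ the agents choose $A_t\in\mathcal A=\prod_i\mathcal A^i$, and
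$$(X_{t+1},Y_t^1,\dots,Y_t^N)\sim Q(\cdot\mid X_t,A_t).$$
Taking $(X_t,Y_{t-1})$ as the state gives an infinite-horizon instance of the model of [1].

*2) Information structure:* At the start of period $t$ all agents see $Z_t$, which is uniform on $[0,1]$ and independent of everything else. A *public draw* is a finite-valued function of it. Apart from $Z_{1:t}$, agent $i$ knows only his own past *data* $D^i_s=(A^i_s,Y^i_s)\in\mathcal D^i:=\mathcal A^i\times\mathcal Y^i$.

*3) Strategies and utilities:* A strategy maps an agent's information to a distribution over his actions. A pure strategy may use public draws but no private randomization. Agent $i$ maximizes the expectation of $\sum_t\delta^{t-1}u^i(X_t,A_t)$, where $u^i\in[0,1]$. His *payoff* is $1-\delta$ times this expectation.

**Assumption 1** (Full support). All entries of $Q$ are at least $q>0$.

**Assumption 2** (Identifiable actions). For every $j$ and $\mathcal B\subseteq\mathcal A$, there is a function $e^j_t[\mathcal B]$ of $D^j_t$ whose mean given $(X_t,A_t)=(x,a)$ is $\mathbf 1\{a\in\mathcal B\}$, for all $x,a$.

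For $i\notin K$, let $\nu^{i,K}(y^i;x,a,x')\in\mathbb R^{\mathcal Y^K}$ be the vector with entries $Q(x',y^i,y^K\mid x,a)$. We say that it *belongs to* the datum $(a^i,y^i)$.

**Definition 1.** The set $K$ *can check* agent $i$ if the following holds for every fixed $a^K$ and every $d\in\mathcal D^i$. The vectors belonging to $d$, indexed by $x,x'$ and the actions outside $K\cup\{i\}$, are linearly independent. Their span does not meet the convex hull of the vectors belonging to the other data.

**Assumption 3** (Correlated observations). (i) For every $i$, the set $\mathcal N\setminus\{i\}$ can check $i$. (ii) For every $i\ne1$ and $a$, the vectors $\nu^{i,\mathcal N\setminus\{i\}}(y^i;x,a,x')$, indexed by $(y^i,x,x')$, are linearly independent.

The *committees* for $i$ are the sets $\mathcal N\setminus\{i,l\}$, $l\ne i$, if $N\ge3$. If $N=2$, the only committee is the other agent.

**Assumption 4** (Attribution). For every $i$, every committee for $i$ can check $i$.

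### A. Special Cases

*1) Repeated games:* If $|\mathcal X|=1$, Assumption 3(i) says that, given $a^{-i}$, agent $i$'s beliefs about $Y^{-i}$ under his different data are convexly independent. This is the condition of [20].

*2) Rich observations:* If $N\ge4$ and the alphabets $\mathcal Y^i$ have a common size of at least $|\mathcal X|^2|\mathcal A|$, almost every kernel satisfies Assumptions 1–4 (Lemma 5). This includes kernels whose observations are arbitrarily close to pure noise.

## III. Robust Equilibrium

A pure strategy is *finite-state* if there is a state $S^i_t$ in a fixed finite set such that $A^i_t$ is a time-invariant function of $(S^i_t,Z_t)$, and $S^i_{t+1}$ is a time-invariant function of $(S^i_t,Z_t,D^i_t)$.

**Definition 2** (Strict equilibrium). A pure profile $g$ is *strict* if the following holds at every history at which agent $i$ has so far followed $g^i$. Every continuation that departs from $g^i$ in the current period lowers his conditional expected total utility, discounted to that period, by at least $1/2$.

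By Assumption 1, no observation contradicts the hypothesis that the others conform, so Bayes' rule determines all beliefs. A strict equilibrium thus becomes a perfect Bayesian equilibrium, with the same outcome, once each agent is given a best response after his own deviations.

**Definition 3** (Robust equilibrium). A finite-state profile $g$ is *robust* if there are $\rho>0$ and $\delta_0<1$ such that the same $g$ is strict for all of the following together:

- every kernel within $\rho$ of $Q$, and every initial distribution;
- every time-varying utility function within $\rho$ of $u$;
- all discount factors $\delta^1,\dots,\delta^N\in[\delta_0,1)$.

Let $\mathcal R$ be the set of $v\in\mathbb R^N$ such that, for every $\eta>0$, some robust equilibrium has payoffs within $\eta$ of $v$ from every initial state, for all $\delta$ near $1$.

Because the utilities may vary over time, a robust equilibrium also survives all exogenous private payoff shocks of size at most $\rho$.

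We compare $\mathcal R$ with two sets that involve no exact incentives. Let $U_T(x,g)$ be the vector of expected average utilities over $T$ periods from state $x$.

**Definition 4** (Approximate equilibrium payoffs). The set $\mathcal E$ consists of those $v$ such that, for every $\varepsilon>0$, there are $T$ and a pure profile $g$ with
$$\|U_T(x,g)-v\|\le\varepsilon,\qquad U^i_T(x,\tilde g^i,g^{-i})\le v^i+\varepsilon\quad\text{for all }x,\ i,\ \tilde g^i.\tag{1}$$

Since (1) holds for every $x$, it is preserved when $g$ is repeated. Hence $T$ may be replaced by any multiple. The set $\mathcal E$ is closed, and public draws make it convex.

For weights $\alpha\in\mathbb R^N$, let $J_T(\alpha)=\max_{x,g}T\alpha\cdot U_T(x,g)$ be the optimal value of the decentralized team. It is subadditive in $T$, so $J(\alpha)=\lim_T J_T(\alpha)/T$ exists. The function $J$ is the support function of the compact convex *team payoff set*
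$$\mathcal F=\{v:\alpha\cdot v\le J(\alpha)\text{ for all }\alpha\}.$$
Finally, define
$$\underline v^i=\inf_{T,\ g^{-i}\text{ pure}}\ \max_{x,\,g^i}U^i_T(x,g),\qquad \mathcal V^*=\{v\in\mathcal F: v^i\ge\underline v^i\text{ for all }i\}.$$

## IV. The Cross-Checking Approach

Throughout this section Assumptions 1–3 hold. We introduce three tools and then assemble the strategy profile.

### A. Bets

A *window* $W$ is a finite set of periods. Agent $i$'s *record* on it is $\theta^i_W=(D^i_s)_{s\in W}$, and a *pattern* is a possible value of this record.

Suppose that agents $-i$ use pure strategies and that $W$ lies before period $t$. We call $W$ *closed at $t$* if, given the public draws, their actions before $t$ and outside $W$ do not depend on their observations in $W$. Let $\mathcal G$ be generated by the public draws so far, $X_{1:t}$, agent $i$'s data, and the others' data outside $W$.

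**Lemma 1.** Let $K$ be able to check $i$, and let $\ell\ge1$. There are functions $B_m:(\mathcal D^K)^\ell\to\mathbb R$, $m\in(\mathcal D^i)^\ell$, with the following properties for windows of size $\ell$.

(i) If $W$ is closed at $t$, then $\mathbb E\{B_m(\theta^K_W)\mid\mathcal G\}$ equals $1$ when $\theta^i_W=m$, and is at most $-1$ otherwise.

(ii) If $W$ consists of consecutive periods, then under any strategy profile $B_{\theta^i_W}(\theta^K_W)$ has mean $1$ given the entire history before $W$.

Part (i) conditions on the states and on everything outside the window. This is why we never need to compute an agent's beliefs.

### B. Checks

Suppose some patterns of agent $i$ on $W$ are publicly declared *legal*. Put $p^i(m)=2$ for legal patterns and $p^i(m)=1$ for the others. A *check of $i$ on $W$* takes two periods.

- In period $t$, a uniform pattern $m^i$ is drawn publicly. Agent $i$ plays $\mathbf 1\{\theta^i_W=m^i\}$, and the others play $0$.
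- In period $t+1$, uniform patterns $m^j$, $j\ne i$, are drawn publicly. Each $j\neq i$ plays $\mathbf 1\{\theta^j_W=m^j\}$, and $i$ plays $0$.

The *score* given by $K$ is
$$\sigma^K=|\mathcal D^i\times\mathcal D^K|^{|W|}\,p^i(m^i)\,B_{m^i}(m^K)\,\mathbf 1\{A^i_t=1\}\,\mathbf 1\{A^j_{t+1}=1\ \forall j\in K\}-2 .$$
An agent obtains his *estimated score* by replacing the two indicators with his estimates from Assumption 2.

**Lemma 2.** Let $K$ be able to check $i$, let $W$ be closed at $t$, and let agents $-i$ conform. Given $\mathcal G$, taken before $m^i$ is drawn, the score and every estimated score have the same mean. This mean is at most $-\mathbf 1\{\theta^i_W\text{ is illegal}\}$, with equality if $i$ conforms in period $t$.

In the rest of this section $K=\mathcal N\setminus\{i\}$.

### C. Episodes

Fix $v$ and $\zeta>0$ with $v+[-2\zeta,2\zeta]^N\subseteq\mathcal E$. A *contract* is a pair $(b,\lambda)\in\mathcal N\times\{-1,0,1\}$. Given private bits $\beta\in\{0,1\}^N$, it sets the targets
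$$\tau^i(\beta)=v^i+\zeta\lambda\,\mathbf 1\{i=b\}\prod_{j\ne b}\beta^j .\tag{2}$$
No agent's target depends on his own bit.

**Lemma 3.** For every $\varepsilon>0$ there are $L\ge 2$ and, for every contract, pure $L$-period strategies $\pi^j(\beta^j)$ whose last action is $\beta^j$, such that for all $\beta$:

(i) the long-run average utility from repeating $\pi(\beta)$ is exactly $\tau(\beta)$;

(ii) $U^i_L(x,\tilde g^i,\pi^{-i}(\beta^{-i}))\le\tau^i(\beta)+\varepsilon$ for all $x,i,\tilde g^i$.

We call one run of these strategies an *episode*.

### D. The Strategy Profile

The profile has parameters $c,w,R,R',n$, where $n$ is a multiple of $2k$ and $k=w2^w$. Split $\{1,\dots,k\}$ into $2^w$ sets $P$ of size $w$, and define on $[-1,1]^k$
$$\Psi(\xi)=\prod_P\Big(1-\prod_{l\in P}\frac{1-\xi_l}{2}\Big).$$
This function takes values in $[0,1]$. It is affine and nondecreasing in each coordinate, and $\Psi(0)\ge1/4$.

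Play proceeds in *rounds*, each with a public contract. A *fresh* round has the contract $(1,0)$. The first round is fresh.

**Phase 1 (play).** The agents play $n$ episodes. In each, an agent uses bit $1$ if his action in the preceding period was $1$, and bit $0$ otherwise. The window of an episode consists of its $L$ periods and the preceding one. In the first episode of a fresh round, the bit is $0$ and the preceding period is omitted. A record on an episode's window is legal if it obeys these rules.

A public draw then selects one of three equally likely modes: *audit*, *settlement* or *rest*. In a fresh round, settlement is replaced by rest. In rest mode the round ends, and the next round is fresh.

**Phase 2 (selection of a window $W$).**

*Audit mode.* An agent $b'$ and a parity are drawn uniformly. The $n/2$ episodes of that parity are split into $k$ equal groups, and one episode is drawn uniformly and independently from each group. Agent $b'$ is checked on these $k$ disjoint windows in turn. Let $\xi_1,\dots,\xi_k$ be $c$ times the estimated scores of agent $b'+1$, where $c\in(0,1]$ is small enough that $|\xi_l|\le1$. The window $W$ is the union of the $k$ windows and the $2k$ checking periods. A record on $W$ is legal if its actions in the checking periods are as prescribed.

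*Settlement mode.* The phase takes no time. The window $W$ is drawn uniformly from the family $\mathcal W$ of all $N$-element sets of periods of the previous round's Phase 3. Legality is defined below.

**Phase 3 (closing).** For $j=1,\dots,N$ in order, and for each pattern $m$ of $j$ on $W$, there is one period, called *slot* $(j,m)$. In it $j$ plays $\mathbf 1\{\theta^j_W=m\}$ and the others play $0$. An agent's *admissible* actions are $0$ and $1$ in his own slots, and $0$ in the others' slots.

A final *bit period* follows. At its start, the next contract and maps $f^j$ from patterns to $\{0,1\}$ are drawn publicly. Agent $j$ then plays $f^j(\theta^j_W)$. In the next round's settlement, a record of $j$ is illegal exactly when it shows both action $1$ in some slot $(j,m)$ and an action other than $f^j(m)$ in the bit period.

To specify the last draw, we define the amount owed to each agent for his conduct in the slots. Let $a^{(j)}$ be the profile in which $j$ plays $1$ and the others play $0$. For $j<i$, Assumption 3(ii) gives $\kappa^{ij}:\mathcal Y^{-i}\to\mathbb R$ with
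$$\sum_{y^{-i}}Q(x',y^i,y^{-i}\mid x,a^{(j)})\,\kappa^{ij}(y^{-i})=Q(x',y^i\mid x,0)\quad\text{for all }x,x',y^i.\tag{3}$$
This factor cancels what $i$ learns from the slots of $j$. Using slots as time indices, set
$$
\begin{aligned}
\Gamma^i={}&R\sum_{m^1,\dots,m^N}p^i(m^i)B_{m^i}(m^{-i})\;e^{i+1}_{(i,m^i)}[A^i=1]\prod_{j\ne i}\mathbf 1\{A^j_{(j,m^j)}=1\}\prod_{j<i}\kappa^{ij}(Y^{-i}_{(j,m^j)})\\
&-R'\sum_{\text{slots }t}e^{i+1}_t[A^i\text{ is not admissible}].
\end{aligned}\tag{4}
$$
Each term depends on the data of agents $-i$ in at most $N$ periods of Phase 3, however large $W$ is. The amount from the *previous* round can therefore be written as $\sum_{W\in\mathcal W}\gamma^i(W,\theta^{-i}_W)$, with publicly known functions $\gamma^i$.

The last draw is as follows.

- *Audit mode.* The next contract is $(b',1)$. Agent $b'+1$ plays $\mathbf 1\{Z_t\le\Psi(\xi)\}$, which is a publicly known function of his record on $W$. All other agents play $1$.
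- *Settlement mode.* An agent $b'$ and patterns $m^1,\dots,m^N$ are drawn uniformly, and $f^j=\mathbf 1\{\cdot=m^j\}$. The next contract is $(b',\lambda')$, where $\lambda'\in\{-1,1\}$ is drawn with mean
$$\frac{3N\,|\mathcal W|\,|\mathcal D^{-b'}|^N}{\zeta nL}\,\gamma^{b'}(W,m^{-b'}).\tag{5}$$

Apart from the denominator, (5) is bounded independently of $n$, so it lies in $[-1,1]$ for large $n$. An agent needs only his data from the current round and the last closing phase, together with finitely many public variables. The profile is therefore finite-state.

## V. Main Results

The first result says that exactness, strictness, finite memory and robustness can be obtained together at no cost in payoffs.

**Theorem 1** (From approximate to robust equilibria). Under Assumptions 1–3,
$$\operatorname{int}\mathcal E\subseteq\mathcal R\subseteq\mathcal E .$$
In particular, $\mathcal R=\mathcal E$ whenever $\mathcal E$ has nonempty interior.

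The second result identifies these payoffs.

**Theorem 2** (Folk theorem). Under Assumptions 1–4, $\mathcal E=\mathcal V^*$. Hence $\mathcal R=\mathcal V^*$ whenever $\mathcal V^*$ has nonempty interior.

Strict equilibria are pure, which is why $\underline v^i$ uses pure punishments. When information is asymmetric enough, this restriction does not matter.

**Lemma 4.** Suppose that Assumption 1 holds and that $Q(y^j\mid x,a,x',y^{-j})<|\mathcal A^j|^{-2}$ for all $j$ and all arguments. Then $\underline v^i$ is unchanged if agents $-i$ may randomize privately and independently.

## VI. Discussion

Consider a repeated game. The empty statistic is sufficient private information in the sense of [1], and the equilibria based on it play a stage equilibrium in every period. Under the hypotheses of Theorem 2, robust equilibria approximate every feasible and individually rational payoff. With a hidden controlled state, they approximate every individually rational team optimum. The correlated, payoff-irrelevant observations that compression discards are what make the incentives strict. By Lemma 4, enough private noise even makes all mixed punishments available.

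The other argument of [1], that such schemes need complicated agreements, is not refuted. Our information states are very large, and our bounds on $\rho$ and $1-\delta_0$ are very small.

The results have four further limits.

1. They use public randomization and an infinite horizon, whereas [1] has a finite horizon.
2. Some correlation of observations is indispensable, by [13].
3. Perturbations keep the observation alphabets fixed. Enlarging them is a stronger test [24].
4. The sets $\mathcal R$ and $\mathcal E$ require the same profile to work from every initial state. We do not characterize equilibria tailored to a single prior.

## VII. Existence of Robust Equilibria

Fix $\mathcal X$ and $\mathcal A$. Let $|\mathcal Y^i|=M$ for all $i$, except that $|\mathcal Y^1|=|\mathcal X|^2M$ if $N=2$. Measure sets of kernels by normalized Lebesgue measure.

**Lemma 5.** (i) Let $M\ge|\mathcal X|^2|\mathcal A|$. Almost every kernel satisfies Assumptions 1–3 if $N\ge3$, and Assumptions 1–4 if $N\ge4$.

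(ii) For every $N\ge2$, the measure of the kernels that satisfy Assumptions 1–4 and the hypothesis of Lemma 4 tends to $1$ as $M\to\infty$.

Assumptions 1–4 do not involve the utilities. For a kernel that satisfies them, Theorem 2 gives exact equilibria with finite time-invariant information states for *every* $u$ such that $\mathcal V^*$ has nonempty interior.

This condition is often easy to verify. The set $\mathcal F$ contains the long-run payoffs of the $|\mathcal A|\ge N+1$ constant action profiles, so it is full-dimensional for almost every $u$. It then suffices that some profile $a_*$ satisfies
$$\min_xu^i(x,a_*)>\min_{a^{-i}}\max_{x,a^i}u^i(x,a)\quad\text{for all } i.$$

## VIII. Conclusion

We characterized the payoffs of robust equilibria in a class of dynamic games with hidden states, hidden actions, private observations and public randomization. Under full support, identification and interiority conditions, they are the individually rational payoffs of the corresponding decentralized team. It remains open whether public randomization can be removed, and whether Theorem 2 holds for almost every kernel with two or three agents.

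## Appendix

We use two elementary facts repeatedly.

*Averaging.* An average of $k$ uniformly bounded martingale differences has variance $O(1/k)$. This bound is uniform over strategies.

*Random thresholds.* Suppose several agents estimate a number to within $\eta$. Let a threshold then be drawn publicly from $r$ points spaced more than $2\eta$ apart. With probability at least $1-1/r$, all estimates lie on the same side of the threshold as the number.

### Proof of Lemma 1

Fix $d\in\mathcal D^i$ and $a^K$. Separating a subspace from a disjoint compact convex set gives a function $s_d(a^K,\cdot)$ on $\mathcal Y^K$. Its inner product is $0$ with the vectors belonging to $d$, and at most $-1$ with all the others. Linear independence gives a function $\psi_d(a^K,\cdot)$ whose inner product with every vector belonging to $d$ is $1$.

Number the periods of $W$ as $1,\dots,\ell$. For a large constant $G$, put
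$$B_m=1+\sum_{r=1}^\ell G^r\,s_{m_r}(D^K_r)\prod_{r'>r}\psi_{m_{r'}}(D^K_{r'}).$$

(i) Since $W$ is closed, the law of $y^{-i}_{1:\ell}$ given $\mathcal G$ is proportional to
$$\prod_{r=1}^\ell Q(x'_r,y^i_r,y^{-i}_r\mid x_r,a_r).\tag{6}$$
Here $x_r,x'_r$ are the states before and after period $r$, and $a^{-i}_r$ is a function of $y^{-i}_{1:r-1}$. The total mass of (6) is at most $1$.

Integrate the $r$th term of $B_m-1$ against (6), starting from the last period. If the record agrees with $m$ after $r$, each later sum equals $1$, whatever the actions. The sum at $r$ is then $0$ if $D^i_r=m_r$, and at most $-1$ otherwise. In particular, the integral of $B_m-1$ vanishes if $\theta^i_W=m$.

Otherwise, let $r$ be the last disagreement. The later terms integrate to $0$. The $r$th term integrates to at most $-G^rq^\ell$. The earlier terms contribute at most $CG^{r-1}$, with $C$ independent of $G$ and of the strategies. For large $G$ the total is at most $-2$, and dividing by the mass preserves this bound.

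(ii) Fix the past and the public draws. The joint probability of the states, the record $\theta^i_W=m$ and the others' data is (6) times the agents' action probabilities. Those of agent $i$ do not involve the others' data. Those of agents $-i$ sum to one in each period. The same backward summation therefore gives $0$ for every $m$ and every state path. ∎

### Proof of Lemma 2

The others' answers in period $t+1$ do not depend on their observations in period $t$. Applying Assumption 2 at $t+1$ and then at $t$ replaces the two estimates by the indicators, whatever $i$ plays.

Now average over $m^K$. Given $\mathcal G$, $m^i$ and $A^i_t$, the mean is
$$|\mathcal D^i|^{|W|}\,p^i(m^i)\,\mathbf 1\{A^i_t=1\}\,\mathbb E\{B_{m^i}(\theta^K_W)\mid\mathcal G\}-2.$$
By Lemma 1(i), the prescribed answer maximizes this expression. Averaging the maximum over $m^i$ gives $p^i(\theta^i_W)-2$. ∎

### Proof of Lemma 3

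Put $\varepsilon'=\min\{\varepsilon/2,\zeta\}$. For each corner $v+2\zeta s$, $s\in\{-1,1\}^N$, choose a profile satisfying (1) with error $\varepsilon'/2$. Take a common horizon $T$. Given a map $\mu:\{0,1\}^N\to[-1,1]^N$, define an episode in three steps.

1. Every agent plays his bit for $r$ periods and estimates how often each agent played $1$. A threshold is then drawn from a fine grid in $[1/4,3/4]$. Comparing his estimates with it gives each agent a guess $\hat\beta$.
2. For every possible guess, a corner $s$ with independent coordinates and mean $\mu(\hat\beta)$ is drawn publicly. Each agent plays, for $T$ periods, the profile of the corner attached to his guess.
3. Every agent plays his bit once.

Choose the grid fine, then $r$ large, then $T$ large. Whatever agent $i$ does, with probability close to $1$ the others make the same guess, and it satisfies $\hat\beta^{-i}=\beta^{-i}$. If all conform, everybody guesses $\beta$ with probability close to $1$. Thus, uniformly in $\mu$ and the initial state:

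- under conformity, the average utility is within $\varepsilon'$ of $v+2\zeta\mu(\beta)$;
- agent $i$ can obtain at most $\max_{\hat\beta^i}[v^i+2\zeta\mu^i(\hat\beta^i,\beta^{-i})]+\varepsilon'$.

Under conformity, the states at the starts of episodes form a Markov chain with transition probabilities at least $q$. The long-run average utility $\Phi_\mu(\beta)$ is therefore continuous in $\mu$. It lies within $\varepsilon'$ of $v+2\zeta\mu(\beta)$. The map
$$\mu\mapsto\mu+\frac{\tau-\Phi_\mu}{2\zeta}=\frac{\tau-v}{2\zeta}+\frac{v+2\zeta\mu-\Phi_\mu}{2\zeta}$$
sends the cube of all $\mu$ into itself. At a Brouwer fixed point, $\Phi_\mu=\tau$, which is (i). There we also have $\|v+2\zeta\mu-\tau\|\le\varepsilon'$. Since $\tau^i$ ignores $\beta^i$, (ii) follows. ∎

### Proof of Theorem 1

Let $v\in\operatorname{int}\mathcal E$, and take $\zeta$ as in Section IV-C, as small as desired. Put $\varepsilon=\zeta/(200N)$ and take $L$ from Lemma 3. Then fix $c$. We choose $w,R,R',n$ below, in this order. The symbols $C$ and $O(1)$ denote bounds *independent of these four parameters*.

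Fix an agent $i$, and let the others conform. The *configuration* $\omega$ at the start of a round consists of the current state and contract. Unless the round is fresh, it also contains the rules (window size, legal sets and maps $f^j$), states and data of the last closing phase.

The *context* $\chi$ is $\omega$ without the others' observations. Those observations have not yet influenced any action. Given $\chi$ and $i$'s history, they are therefore independent across periods, with laws proportional to $Q(x',y^i,\cdot\mid x,a)$. So $\chi$ determines the problem that $i$ faces. There are finitely many contexts, including those reached by $i$'s earlier deviations.

Each window of Section IV-D is closed when it is used:

- An observation in an episode's window affects only that episode, its check, and Phase 3.
- An observation in a checking period affects only Phase 3.
- In settlement mode, an observation from the last closing phase affects nothing before Phase 3.

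In each case $\chi$ and $i$'s history are $\mathcal G$-measurable.

**Step 1: relative values.** Define three functions of the configuration:

- $\Pi(\omega)=nL(\tau^i(\beta)-v^i)$, the payment due in this round;
- $\Gamma(\omega)$, the amount (4) from the last closing phase;
- $\Lambda(\omega)$, the fraction of windows in $\mathcal W$ on which $i$'s record is legal.

In a fresh round they are $0$, $0$ and $1$. Suppose everyone conforms from $\omega_1=\omega$ on, and let $\omega_2,\omega_3,\dots$ be the later configurations. Below, "const" depends only on whether the round is fresh.

By Lemma 3(i), the Poisson equation of the episode chain has a solution $h_\beta=O(1)$:
$$\mathbb E\{\text{utility of an episode}+h_\beta(X')\mid X\}=L\tau^i(\beta)+h_\beta(X),\tag{7}$$
where $X,X'$ are the states before and after the episode. Phase 1 therefore yields $nLv^i+\Pi(\omega)+O(1)$.

For a fixed action sequence, two state processes can be coupled to meet with probability at least $q$ in each period. Changing the initial state or one action thus changes the expected total utility by $O(1)$. In Phase 2 the patterns are uniform, so the answers are independent of the records and of the states. In Phase 3 the actions are determined by earlier data and public draws, and they differ from $0$ in at most $N+1$ periods. Hence
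$$\mathbb E\{\text{utility of the round}\mid\omega\}=\Pi(\omega)+\text{const}+O(1).\tag{8}$$

We next average over $\omega$ given its context. In an audit of $i$, Lemma 2 shows that each $\xi_l$ has mean $0$ given the earlier ones, so $\mathbb E\Psi(\xi)=\Psi(0)$. Together with (5), this gives
$$\mathbb E\{\Pi(\omega_2)\mid\chi\}=\frac{\zeta nL}{3N}\Psi(0)+\mathbb E\{\Gamma(\omega)\mid\chi\}.\tag{9}$$

Summing (3) over $(x',y^i)$ shows that each $\kappa^{ij}$ has mean $1$ in a slot where $a^{(j)}$ is played. So if $i$ conforms in Phase 3, Lemma 1(i) gives
$$\mathbb E\{\Gamma^i\mid\mathcal G\}=R\,p^i(\theta^i_W),\tag{10}$$
with $\mathcal G$ taken at the start of that phase. Consequently $\mathbb E\{\Gamma(\omega_2)\mid\chi\}=\text{const}+\frac R3\Lambda(\omega)$, and $\Lambda(\omega_2)=1$. By (9), the mean of $\Pi(\omega_3)$ is $\text{const}+\frac R3\Lambda(\omega)$, and the means of all later payments are constants.

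Couple two plays so that they have the same modes. In each round, with probability at least $q/3$, they rest in the same state and coincide afterwards. The $O(1)$ terms in (8) therefore contribute $O(1)$ in total to the difference between the plays. Thus the undiscounted value of conforming from $\chi$, relative to a reference context of the same freshness, is
$$V(\chi)=\mathbb E\Big\{\Pi(\omega)+\Gamma(\omega)+\frac R3\Lambda(\omega)\,\Big|\,\chi\Big\}+\text{const}+O(1).\tag{11}$$

In Steps 2–4, agent $i$ maximizes his remaining undiscounted utility in the round plus $V$ of the next context. Expectations are conditional on $\chi$ and on his history. The constant in (11) is irrelevant, because he cannot affect the mode. Write $\Pi',\Gamma',\Lambda'$ for the next round's values. We show that a first departure within any phase loses at least $1$, whatever he did in earlier phases.

Let $\ell_0$ bound the total length of Phases 2 and 3. It does not depend on $R,R',n$. Choose $G_0=\ell_0+C+1$ so that the utilities in these phases and the $O(1)$ in (11) can change the objective by at most $G_0-1$. Put $R=3(\ell_0/q)^NG_0$. Let $R'$ be $G_0$ plus twice the largest absolute value of the first line of (4).

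**Step 2: Phase 3.** Here $i$ cannot affect $\Pi'$, and conformity gives the maximal value $\Lambda'=1$.

A first departure in the bit period leaves $\Gamma'$ unchanged and makes at least one window illegal. It costs at least $R/(3\ell_0^N)\ge G_0$.

An inadmissible action in a slot lowers the mean of the second line of (4) by at least $R'$. It therefore lowers the mean of $\Gamma'$ by at least $G_0$.

It remains to consider a wrong answer in an own slot, after $i$ has played $0$ in all slots of agents $j<i$. For such $j$, let
$$r_j(m)=\frac{Q(x',y^i\mid x,a^{(j)})}{Q(x',y^i\mid x,0)}\in[q,1/q],$$
evaluated at the states and at $i$'s observation in slot $(j,m)$. At slot $t=(i,m)$, enlarge $\mathcal G$ by the states and $i$'s data in Phase 3 so far. This tilts the law of $\theta^{-i}_W$ by the factor $\prod_{j<i}r_j(\theta^j_W)$.

Given also $\theta^{-i}_W$, the factors $\kappa^{ij}$ in the slots $(j,\theta^j_W)$ are independent. By (3), their means are $1/r_j(\theta^j_W)$. The tilt cancels, and the terms of the first line of (4) with $m^i=m$ have conditional mean
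$$R\,p^i(m)\,\mathbf 1\{A^i_t=1\}\;\frac{\mathbb E\{B_m(\theta^{-i}_W)\mid\mathcal G\}}{\mathbb E\{\prod_{j<i}r_j(\theta^j_W)\mid\mathcal G\}}.$$
In the denominator the functions $r_j$ are held fixed. This formula does not depend on what $i$ did in his earlier own slots.

The denominator is at most $q^{-N}$. By Lemma 1(i), conformity maximizes the expression in every remaining own slot, and a wrong answer costs at least $Rq^N\ge G_0$. The terms of past slots are unaffected. Conformity also maximizes the mean of the second line of (4).

**Step 3: Phase 2.** By Step 2, we may assume that $i$ conforms in Phase 3. A first departure in the checks makes his record on $W$ illegal. By (10), the mean of $\Gamma'$ falls from $2R$ to $R$.

We show that the mean of $\Pi'$ does not rise. It is $0$ unless $b'=i$, in which case it is $\zeta nL\,\mathbb E\Psi(\xi)$. Let $\iota_l$ indicate that $i$'s record on the $l$th sampled episode is illegal. For the $l$th check, $\mathcal G$ contains $\xi_1,\dots,\xi_{l-1}$ and all the $\iota$'s. Apply Lemma 2 backwards from the last check, using that $\Psi$ is affine and nondecreasing in each coordinate. If checks $l+1,\dots,k$ have not begun, we get
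$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(\xi_1,\dots,\xi_l,-c\iota_{l+1},\dots,-c\iota_k),\tag{12}$$
with equality under conformity. By Assumption 2, his action in the second period of check $l$ does not affect the right side. The departure therefore loses at least $R-(G_0-1)\ge1$.

**Step 4: Phase 1.** We may assume that $i$ conforms in Phases 2 and 3. Let $I\ge1$ be the number of his illegal episodes, and put
$$H=\mathbb E\min\{1,cwI/n\}.$$
For $n\ge cw$ we have $H\ge cw/n$.

His play in Phase 1 does not affect $\Lambda'$, the mean of $\Gamma'$, or the settlement payment. By the argument for (8), it changes the utility of Phases 2 and 3 by $O(1)$. It remains to compare the loss in the audit with the gain in Phase 1.

*The loss.* Suppose that the drawn parity contains $I'$ illegal episodes, which form fractions $\phi_1,\dots,\phi_k$ of the groups. Then $\sum_l\phi_l=2kI'/n$. By (12) and independent sampling, the mean of $\Psi$ is
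$$\Psi(-c\phi)\le\prod_P\Big(1-2^{-w}-2^{-w}c\sum_{l\in P}\phi_l\Big)\le\Psi(0)\,e^{-2cwI'/n}.$$
One parity has $I'\ge I/2$. Also $\Psi(0)\ge1/4$, and $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. Agent $i$ is audited with probability $1/(3N)$. The mean of $\Pi'$ therefore falls by at least
$$\frac{\zeta nL}{48N}\,H\ge4\varepsilon nLH.$$

*The gain.* The target $\tau^i$ is the same in all episodes, even if $i$ changes his bit. Couple an episode with the conforming one until $i$ first departs. Then (7) holds as an upper bound, with $h$ evaluated at the next episode's bits and an extra term $C\,\mathbb P\{\text{illegal}\mid\text{past}\}$ on the right.

Let $I_0=\lceil n/(cw)\rceil\le2n/(cw)$. Sum these bounds over the episodes after the current one, until the number of illegal episodes reaches $I_0$. Use Lemma 3(ii) for the remaining episodes. Compare with conformity, for which (7) is exact. Since $I\ge1$, the current episode and all $O(1)$ terms can be absorbed into $C$. The gain is at most
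$$C\,\mathbb E\min\{I,I_0\}+\varepsilon nL\,\mathbb P\{I\ge I_0\}\le\Big(\frac{2C}{cw}+\varepsilon L\Big)nH.$$

Choose $w$ with $\varepsilon Lcw\ge\max\{2C,1\}$. The loss then exceeds the gain by at least $2\varepsilon nLH\ge2\varepsilon Lcw\ge1$. Finally, choose $n\ge cw$ large enough for (5).

**Step 5: discounting and perturbation.** Consider a context, a history within the round at which $i$ has conformed since the round began, and a pure plan that departs there and conforms from the next round on. There are finitely many such triples. Each loses at least $1$ in the unperturbed game with $\delta=1$.

Couple the plan with conformity, using the same public draws. The rounds then have the same bounded lengths in both plays. For $\rho\le q/2$, the plays merge with probability at least $q/6$ in each later round. The loss is therefore a uniformly convergent series, and it is continuous in the kernel and in $\delta^i\in[0,1]$. Perturbing the utilities changes it by at most $2\rho$ times the expected time until the plays merge. So there are $\rho>0$ and $\delta_0<1$ for which every such loss is at least $1/2$, for every agent.

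An agent's belief is a mixture of contexts, whatever the initial distribution. Hence no deviation confined to one round is profitable after any history. By backward induction the same holds for deviations confined to finitely many rounds. By discounting, conformity is optimal from the start of every round.

Now take any continuation that departs at a history where $i$ has conformed. Returning to conformity in the next round weakly improves it, and the result still loses at least $1/2$. So the profile is robust.

By (2) and (8), its long-run average utility is within $\zeta+o(1)$ of $v$ as $n\to\infty$, from every initial state. Play is a finite Markov chain, so discounted payoffs converge to this average as $\delta\to1$. Since $\zeta$ was arbitrarily small, $v\in\mathcal R$.

**Step 6: the converse.** Let $v\in\mathcal R$ and $\eta>0$. Take a corresponding equilibrium and fix a suitable $\delta$. Restart the equilibrium publicly with probability $1-\delta$ after each period.

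From any state, a segment between restarts yields expected total utility within $\eta/(1-\delta)$ of $v/(1-\delta)$. It yields at most $(v^i+\eta)/(1-\delta)$ to a deviating agent $i$. On average $1+(T-1)(1-\delta)$ segments begin by period $T$, and the last one overshoots by at most $1/(1-\delta)$ in expectation. So (1) holds with error $2\eta$ for large $T$, and $v\in\mathcal E$.

The last assertion follows because $\mathcal R$ is closed and $\mathcal E$ is convex. ∎

### Proof of Theorem 2

Repeating the profiles in (1) shows that $\mathcal E\subseteq\mathcal F$. The second inequality of (1) gives $v^i\ge\underline v^i$. So $\mathcal E\subseteq\mathcal V^*$. We prove the reverse inclusion in two steps.

**Step 1: each $v\in\mathcal F$ is approximated by one pure profile from all initial states.** The points with this property form a closed convex set. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points [25, Section 18]. It therefore suffices to treat a point $v$ that uniquely maximizes some $\alpha\cdot v$ on $\mathcal F$.

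Take a state and a deterministic profile attaining $J_{T+1}(\alpha)$. Let $g_y$ be its continuation after first observations $y$. The deficits $J_T(\alpha)-T\alpha\cdot U_T(x',g_y)$ are nonnegative, and their mean is at most $2\sum_i|\alpha^i|$. Every pair $(x',y)$ has probability at least $q$. So all deficits are bounded independently of $T$.

Fix one $y$. For every $x'$, each limit point of $U_T(x',g_y)$ as $T\to\infty$ lies in $\mathcal F$ and attains $J(\alpha)$. It therefore equals $v$.

**Step 2: review strategies.** Let $v\in\mathcal V^*$ and $\varepsilon>0$. Choose a pure $T$-period profile within $\varepsilon$ of $v$ from every state. For every $l$, choose a pure $T$-period punishment holding $l$ to $\underline v^l+\varepsilon$ from every state.

Play $r$ blocks. A block starts with $n$ repetitions of the first profile, on which a record is legal if it follows that profile. Then $Nk$ distinct repetitions are drawn uniformly, and each agent is checked on $k$ of them. Finally a threshold $\vartheta$ is drawn from a grid in $[\varepsilon,2\varepsilon]$.

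Agent $j$ *accuses* $l\ne j$ if, for every committee for $l$, his average estimated score is below $-\vartheta$. He then plays his part in the punishment of the smallest accused agent for the rest of the game.

Keep $r$ fixed. Take the grid fine, then $k$ large, then $n/k$ large. Suppose that only $i$ may deviate and that nobody has been accused yet. We claim that the following hold in the block with probability $1-o(1)$, uniformly over $i$'s strategies.

*No conforming agent accuses a conforming agent $l$.* If $N=2$ and $i$ deviates, there is nothing to prove. Otherwise some committee $K$ for $l$ consists of conforming agents. Given the records and the sample, the estimated scores from $K$ have successive conditional means $2B_{\theta^l}(\theta^K)-2$. By Lemma 1(ii), these numbers average to $o(1)$ over the $n$ repetitions. They therefore do so over the random sample, and so do the estimated scores.

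*The conforming agents agree on whether to accuse $i$, and they accuse him if more than $3\varepsilon n$ of his repetitions are illegal.* All committees for $i$ conform. As in the proof of Lemma 2, each estimated score minus the true score is a martingale difference. So each average estimate is within $o(1)$ of the true average, and the random threshold gives agreement. The sampled windows are distinct, hence closed when used. By Lemma 2, each average score is at most $o(1)$ minus the illegal fraction of the sample. That fraction is within $o(1)$ of the illegal fraction of the block.

By coupling, a repetition before punishment gives $i$ an expected average utility of at most $v^i+\varepsilon+\mathbb P\{\text{illegal}\}$. The expected number of illegal repetitions before punishment is at most $(3\varepsilon r+1+o(1))n$. Punishment holds him to $v^i+\varepsilon+o(1)$, and the checks take a vanishing fraction of the time.

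He therefore obtains at most $v^i+4\varepsilon+1/r+o(1)$. If all conform, the average utility is within $\varepsilon+o(1)$ of $v$. Hence $v\in\mathcal E$. Theorem 1 gives the last assertion. ∎

### Proof of Lemma 4

The punishers extract randomness from their observations, an idea we take from [26]. We use the leftover hash lemma [27] in the following form. Suppose $Y$ can be guessed from side information with probability at most $p$, and let $F$ be an independent uniformly random map into $2^s$ values. Then $F(Y)$, jointly with $F$ and the side information, is within total variation $\frac12\sqrt{2^sp}$ of an independent uniform variable.

Take a mixed punishment and repeat it to obtain a long horizon $T$. For a punisher $j$, put $a=|\mathcal A^j|$, and let $p_0<a^{-2}$ bound the conditional probabilities in the hypothesis. Choose $s$ so that $a^T2^{-s}\to0$ and $2^s(ap_0)^T\to0$.

Play $r$ blocks of length $T$, the first one arbitrarily. Before each later block, $j$ applies a publicly drawn map $F$ to his observations in the previous block. He reads the result as a multiple of $2^{-s}$ in $[0,1)$. He then runs his mixed strategy by successively subdividing $[0,1)$ in proportion to its action probabilities, choosing the piece that contains this number. This is a pure strategy.

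Take as side information the earlier history and all states, actions, public draws and other agents' observations in the previous block. For each fixed action sequence of $j$, the contribution to the probability of guessing his observations is at most $p_0^T$. The guessing probability is thus at most $(ap_0)^T$. His observations affect the future only through the extracted number and the side information. We may therefore replace the extracted numbers, one at a time, by independent uniform ones, at a total variation cost of $o(1)$.

Now add to each number an independent uniform variable on $[0,2^{-s})$. This implements the mixed strategy exactly. Given the play, the new number is uniform on an interval whose length $z$ is the product of $j$'s action probabilities. The addition changes his actions with probability at most $2^{-s}\mathbb E\{1/z\}\le2^{-s}a^T=o(1)$.

So the pure profile holds $i$ to within $1/r+o(1)$ of the mixed bound, uniformly over his strategies and the initial state. ∎

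### Proof of Lemma 5

A uniformly distributed kernel is obtained by drawing independent unit exponentials for all entries and normalizing for each $(x,a)$. Positive rescaling of vectors affects neither Definition 1 nor linear independence. We may therefore use unnormalized vectors. For fixed $i$ and $K$, all their entries are independent gamma variables with a common shape parameter.

(i) Independent random vectors with densities are almost surely linearly independent when their number does not exceed the dimension. For fixed $a^K$ there are at most $M|\mathcal X|^2|\mathcal A|\le M^2$ vectors $\nu^{i,K}$, in dimension $M^{|K|}$. So every $K$ with $|K|\ge2$ can check $i$, and Assumption 3(ii) holds for $N\ge 3$.

For fixed $a^j$, there are at most $|\mathcal X||\mathcal A|\le M$ laws of $Y^j$, indexed by $(x,a^{-j})$. Their linear independence gives Assumption 2. Assumption 1 holds almost surely.

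(ii) For large $M$, the same dimension counts give Assumptions 1, 2 and 3(ii) for every $N$. For $N=2$ this uses $|\mathcal Y^1|=|\mathcal X|^2M$. It remains to verify Definition 1 when $|K|=1$.

After rescaling, each of the $O(M)$ vectors has the form $\mathbf 1+\varsigma z$. Here $\varsigma\in(0,1]$ is common to all vectors, and $z$ has independent entries of mean $0$ and variance $1$. All moments of these entries are bounded uniformly in $M$.

Let $\langle\cdot,\cdot\rangle$ be the inner product divided by the dimension, which is at least $M$, and put $\bar z=z-\langle z,\mathbf 1\rangle\mathbf 1$. Apply Markov's inequality for sixth moments and a union bound over $O(M^2)$ pairs. With probability tending to $1$, uniformly over all vectors,
$$\langle z,\mathbf 1\rangle=o(1),\qquad\langle z',\bar z\rangle=\mathbf 1\{z'=z\}+o(1).$$

A datum $d$ has a bounded number of vectors, with fluctuations $z_1,\dots,z_r$. For $s=\varsigma^{-1}\sum_lc_l\bar z_l-\mathbf 1$ we have
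$$\langle\mathbf 1+\varsigma z',s\rangle=\sum_lc_l\langle z',\bar z_l\rangle-1-\varsigma\langle z',\mathbf 1\rangle.$$
The matrix $(\langle z_{l'},\bar z_l\rangle)$ is close to the identity. So the vectors belonging to $d$ are linearly independent, and some $c_l=1+o(1)$ make the expression vanish on all of them. On every other vector it equals $-1+o(1)$. This is the required separation.

Finally, exponential tail bounds show that, with probability tending to $1$, all the exponentials are $O(\log M)$, while each of their sums over one coordinate $y^j$ is at least $M/2$. The conditional probabilities in Lemma 4 are then $O(\log M/M)$. ∎
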